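# Optimal Sample Complexity for Regular and Preferential Recovery of Bounded-Degree Causal Graphs from Compressed Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many samples are needed to recover the graph of a linear structural equation model on $p$ variables from measurements $y=Ax$, where one matrix $A\in\mathbb R^{d\times p}$, possibly random, serves all samples. The model is acyclic and well conditioned, with bounded degrees and edge weights bounded away from zero. Its noise variables are i.i.d., with finite moments and a density bounded below on some interval. Let $d=\lfloor p^\alpha\rfloor$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, and let $r$ be the first order above $1/\alpha$ at which the noise has a nonzero cumulant. We prove that the minimax sample size is of order $(p/d)^r\log p$ for both (1) regular sensing, where the whole graph is wanted, and (2) preferential sensing, where $A$ is designed to decide one prespecified edge. The upper bound is attained in polynomial time, and the lower bound holds for all sensing matrices and decoders. In the worst case, preferential sensing therefore saves only a constant factor. For non-Gaussian noise $r$ is always finite, so any fixed positive power of $p$ sensors suffices with polynomially many samples. For Gaussian noise and $\alpha<1/2$, even one edge needs superpolynomially many.

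## 1 Introduction

In this work, we ask what it costs to learn the causal graph of a vector $x\in\mathbb R^p$ that is seen only through $d\ll p$ fixed linear sensors,
$$y=Ax+\nu, \tag{1}$$
where $\nu$ is measurement noise. Sethuraman et al. (2022) posed this problem for Gaussian Bayesian networks with sparse covariance. They designed $A$ by density evolution, estimated the covariance of $x$, and passed the estimate to a causal discovery algorithm. They also introduced *preferential sensing*, in which $A$ favors a set of important variables, and observed in simulations that it improves the recovery of edges among those variables.

Their work leaves three questions open. How few sensors suffice, and at what cost in samples? How much can be saved when only part of the graph matters? What changes for non-Gaussian noise? The covariance of $y$ has about $d^2/2$ free entries, so methods based on it cannot be expected to work below $d\approx\sqrt p$. For the covariance itself, the benefit of preference is clear: one can measure the important variables directly and ignore the others.

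We answer the three questions with one formula, for well-conditioned graphs of bounded degree. Non-Gaussian noise removes the $\sqrt p$ barrier, at a price in samples that jumps at certain powers of $p$. The same price must be paid to decide a single edge, even by a sensing matrix built for that edge.

### 1.1 Related Work

**Compressed Covariance Recovery.** Dasarathy et al. (2015) recover a matrix $\Sigma$ with $\Delta$ nonzero entries per row and column from the exact sketch $A\Sigma A^T$, using $d=O(\sqrt{\Delta p}\log p)$. Vayer et al. (2023) recover sparse precision matrices from rank-one quadratic sketches, with guarantees for a decoder not known to be efficient. Azizyan et al. (2018) draw a new projection for every sample and show that compression then costs a factor $(p/d)^2$ in samples.

**Higher-Order Statistics.** It is well known that cumulants of order $r$ let $d$ sensors resolve about $d^r$ parameters. This idea underlies nested arrays (Pal and Vaidyanathan, 2012), overcomplete independent component analysis (ICA; Goyal et al., 2014) and compressive estimation of third-order statistics (Wang and Tian, 2021). Sheehan and Davies (2023) sketch the cumulant tensor in ICA. Anderson et al. (2014) use a pigeonhole argument to prove lower bounds for ICA with few sensors. These works do not give minimax rates over sensing matrices, and they do not treat causal graphs.

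**Graph Structure Recovery.** When $x$ is observed directly, the graph is identifiable under non-Gaussian noise (Shimizu et al., 2006; Wang and Drton, 2020) or equal variances (Ghoshal and Honorio, 2017; Chen et al., 2019). Gao et al. (2022) found the optimal sample size in the Gaussian equal-variance case, under eigenvalue and edge-weight conditions similar to ours. Our decoder combines the top-down ordering of Chen et al. with linear programs in the style of CLIME (Cai et al., 2011) and a rank test. Rank constraints on higher moments of these models were studied by Améndola et al. (2023).

### 1.2 Contributions

To our knowledge, these are the first matching bounds for causal discovery from compressed samples. For the model class of Section 2, we prove the following.

1. (*Regular sensing.*) Suppose that the noise variables have $r$-th cumulants bounded away from zero for some $r\ge3$, or have unit variances and $r=2$. Under a moment bound, $O((p\log p)^{1/r})$ random sensors or more, and $O((p/d)^r\log p)$ samples, recover the graph in polynomial time (Theorem 2). Neither sparse covariance nor faithfulness is assumed.
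2. (*Preferential sensing.*) For every i.i.d. noise law with finite moments and a density bounded below on an interval, we prove a lower bound for deciding one edge that holds for all sensing matrices (Theorem 3).
3. The bounds match up to constants for $d=\lfloor p^\alpha\rfloor$ whenever $1/\alpha$ is not an integer (Theorem 1).

**Organization.** Section 2 describes the problem and states the main result. Section 3 gives the sensing matrix for regular recovery, Section 4 the limits of preferential recovery, and Section 5 the graph decoder. Section 6 concludes. Detailed proofs are in the appendices.

## 2 Problem Description

We write $|v|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The norms $\|\cdot\|_s$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are entrywise, and $\|X\|_{L^q}=(\mathbf E|X|^q)^{1/q}$. The pseudoinverse of $Q$ is $Q^+$, and logarithms are natural.

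The signal follows the structural equation model
$$x=W^Tx+z, \tag{2}$$
where $z$ has independent centered coordinates and $W_{ij}\ne0$ means that $i\to j$ is an edge. Let $U=I-W^T$, with rows $u_j$, and $B=U^{-1}$, with columns $b_j$. Then $x=Bz$.

The class $\mathcal W_p(L,w)$, for $L\geq1$ and $0<w\le1$, consists of all acyclic $W$ such that

- every nonzero entry has magnitude at least $w$;
- every row and column of $U$ has $\ell_1$ norm at most $L$;
- $\|B\|_{\rm op}\le L$.

Degrees are at most $L/w$, but the covariance of $x$ may be dense.

A noise law $\mu$ is *admissible* if it has mean $0$, variance $1$ and finite moments of all orders, and dominates a positive multiple of Lebesgue measure on some interval. Standardized Gaussian, uniform, Laplace and exponential laws are examples. We write $\kappa_k$ for the $k$-th cumulant of $\mu$.

### 2.1 Sample Complexity

A *scheme* consists of a distribution for $A\in\mathbb R^{d\times p}$ and a decoder. The matrix is drawn once, independently of the model. The decoder sees $A$ and $N$ independent samples of $y$. It must succeed with probability at least $2/3$ for each $W\in\mathcal W_p(L,w)$, where the probability includes the draw of $A$.

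Take $z_j$ i.i.d. with a known law $\mu$, and $\nu=0$. Let $N_{\rm graph}$ be the least $N$ for which some scheme recovers all edges. Let $N_{\rm edge}$ be the least $N$ for which some scheme decides whether $1\to2$ is an edge. The second task is the extreme case of preferential sensing, with just two important variables.

**Theorem 1.** *Fix an admissible $\mu$, $L\ge6$, $0<w\le1$, and $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb Z$. Let $d=\lfloor p^\alpha\rfloor$ and*
$$r=\min\{k>1/\alpha:\ \kappa_k\ne0\}.$$
*If $r<\infty$, there are constants $c,C>0$, depending only on $\mu,L,w,\alpha$, such that for all large $p$,*
$$c\Big(\frac pd\Big)^r\log p\ \le\ N_{\rm edge}\ \le\ N_{\rm graph}\ \le\ C\Big(\frac pd\Big)^r\log p .$$
*The upper bound is attained in polynomial time. We have $r=\infty$ exactly when $\mu$ is Gaussian and $\alpha<1/2$, and then $N_{\rm edge}$ grows faster than every power of $p$.*

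The table lists $r$ for some common laws.

| Noise | $\frac12<\alpha<1$ | $\frac13<\alpha<\frac12$ | $\frac14<\alpha<\frac13$ | $\frac15<\alpha<\frac14$ |
|---|---|---|---|---|
| Exponential | 2 | 3 | 4 | 5 |
| Uniform, Laplace | 2 | 4 | 4 | 6 |
| Gaussian | 2 | $\infty$ | $\infty$ | $\infty$ |

For example, about $p$ samples suffice just above $\alpha=1/2$. Just below it, exponential noise needs about $p^{3/2}$ and uniform noise about $p^2$.

## 3 Design of Sensing Matrix using Cumulants for Regular Recovery

In this section the noise variables need not have a common law or a density. Fix $r\ge2$ and let $\lambda_j$ be the $r$-th cumulant of $z_j$. We assume:

**(A1)** $\|z_j\|_{L^{2r}}\le L$ for all $j$. Either $r\ge3$ and all $|\lambda_j|\ge\kappa$ for some $\kappa\in(0,1]$, or $r=2$ and all $\lambda_j=\kappa=1$.

**(A2)** The coordinates of $\nu$ are centered, independent of each other and of $(A,z)$, and satisfy $\|\nu_a\|_{L^{2r}}\le L\sqrt{p/d}$.

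The $r$-th cumulant tensor of $x$ is
$$K(v_1,\dots,v_r)=\sum_{j=1}^p\lambda_j\prod_{l=1}^r\langle b_j,v_l\rangle. \tag{3}$$

Let $m=\lfloor d/r\rfloor$. The sensing matrix is a stack of $r$ blocks $A_1,\dots,A_r\in\mathbb R^{m\times p}$ with independent uniform entries $\pm m^{-1/2}$. Write $y_l$ for the output of block $l$.

To estimate the entry $K_{i_1\dots i_r}$, form the back-projections $\hat x_l=(A_l^Ty_l)_{i_l}$, as in linear sketching (Charikar et al., 2002). From each group of $r$ independent samples, indexed by superscripts, compute
$$\sum_{\{P_1,\dots,P_h\}}(-1)^{h-1}(h-1)!\prod_{s=1}^h\prod_{l\in P_s}\hat x_l^{(s)}, \tag{4}$$
where the sum runs over partitions of $\{1,\dots,r\}$. Given $A$, this is an unbiased estimate of the joint cumulant of $\hat x_1,\dots,\hat x_r$. Split the groups into $\lceil8(r+3)\log p\rceil$ batches, and let $\hat K_{i_1\dots i_r}$ be the median of the batch means.

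**Lemma 1.** *Assume (A1), (A2), $W\in\mathcal W_p(L,w)$ and $0<\epsilon\le1$. There is a constant $C$, polynomial in $L$ and $1/\epsilon$ for fixed $r$, such that if*
$$(Cp\log p)^{1/r}\le d\le p,\qquad N\ge C(p/d)^r\log p, \tag{5}$$
*then $\|\hat K-K\|_\infty\le\epsilon$ with probability at least $1-1/p$.*

The proof is in Appendix A. Section 5 shows that a small constant $\epsilon$ is enough to find the graph, which gives the following theorem.

**Theorem 2.** *Assume (A1), (A2), $W\in\mathcal W_p(L,w)$ and $0<\eta\le w/3$. There is a constant $C$, polynomial in $L,1/w,1/\kappa,1/\eta$ for fixed $r$, with the following property. Under (5), an algorithm with running time polynomial in $N$ and $p^r$ returns $\hat W$ such that, with probability at least $1-1/p$, $\hat W$ has the same support as $W$ and $\|\hat W-W\|_\infty\le\eta$.*

## 4 Limits of Preferential Recovery

Call $W$ *cancellation-free* if $B_{ji}\ne0$ whenever $i$ is an ancestor of $j$.

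**Theorem 3.** *Let the $z_j$ be i.i.d. with an admissible law, and let $\nu=0$. Let $\alpha\in(0,1)$ and $r\ge2$ be such that $\kappa_k=0$ for all integers $k$ with $1/\alpha\le k<r$. There is $c>0$ such that the following hold for all large $p$ and all $1\le d\le p^\alpha$.*

*(a) Every scheme that decides the edge $1\to2$ on $\mathcal W_p(6,1)$ has $N\ge c(p/d)^r\log p$. This remains true if the decoder is given a valid causal order.*

*(b) Every scheme that decides this edge on the cancellation-free members of $\mathcal W_p(6,1)$ has $N\ge c(p/d)^r$.*

Part (b) shows that the polynomial cost is not caused by total effects that cancel.

### 4.1 Hard Ensembles

We place $n$ disjoint blocks of nodes in $\{3,\dots,p\}$ by a uniformly random injection. The remaining nodes of this set are isolated, and we call them *spare*. Block $t$ has an independent uniform label $\theta_t\in\{1,\dots,J\}$. A uniformly chosen target block $t^*$ is connected to nodes 1 and 2.

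**Ensemble I.** A block has nodes $g,g'$ and $\rho_j,\rho'_j$ for $1\le j\le J$. A block with label $j$ has two *links*, $g\rightsquigarrow\rho_j$ and $\rho_j'\rightsquigarrow g'$. We also draw independent fair bits $\sigma_1,\dots,\sigma_J$. The target block gets the additional links
$$1\rightsquigarrow g,\qquad g'\rightsquigarrow2,\qquad \rho_j\rightsquigarrow\rho_j'\ \text{ for every } j \text{ with }\sigma_j=1 .$$
Set $x_i=z_i+z_{i'}$ if there is a link $i'\rightsquigarrow i$, and $x_i=z_i$ otherwise.

The links form disjoint paths with at most six nodes. Hence $B=I+P$, where $P$ shifts along these paths, and $W^T=P-P^2+P^3-P^4+P^5$. So $W\in\mathcal W_p(6,1)$, and $i\to j$ is an edge exactly when $j$ comes after $i$ on a path. In particular,
$$1\to2\text{ is an edge}\iff\sigma_{\theta_{t^*}}=1 .$$
One causal order is valid for all labels, bits and targets: node 1, then all nodes of types $g,\rho,\rho',g'$ in turn, then node 2 and the spare nodes.

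**Ensemble II.** Here $J=2$, and a block has two nodes $g,g'$ and two noise variables $\xi,\zeta$. If its label is $j$, set
$$x_g=\xi+\mathbf 1\{j=2\}\zeta,\qquad x_{g'}=\xi+\mathbf 1\{j=1\}\zeta .$$
In the target block, add $z_1$ to $x_g$ and $2z_1$ to $x_{g'}$, and put $x_1=z_1$ and $x_2=z_1+\xi+z_2$. The structural equations of the target block are then
$$\begin{aligned}
j=1:&\quad x_g=x_1+\xi,&&x_{g'}=x_1+x_g+\zeta,&&x_2=x_g+z_2;\\
j=2:&\quad x_{g'}=2x_1+\xi,&&x_g=x_{g'}-x_1+\zeta,&&x_2=x_{g'}-x_1+z_2 .
\end{aligned}$$
These models lie in $\mathcal W_p(6,1)$, and every total effect of an ancestor equals 1 or 2. The edge $1\to2$ is present exactly when $\theta_{t^*}=2$.

### 4.2 Outline of the Argument

In both ensembles, connecting the target block changes only those columns of $B$ that do not depend on the labels. The connection can therefore be simulated after the data are collected. A test for one edge thus gives information about every label, as in the index problem of communication complexity (Kremer et al., 1999).

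It remains to bound the information about the labels. A cumulant tensor of $y$ of order $k<1/\alpha$ has only $d^k\ll p$ entries, too few to describe them. At order $r$, a typical label moves the normalized cumulant by $O((d/p)^{r/2})$, so each sample gives $O((d/p)^r)$ information per label. Appendix C provides a dimension-free comparison of densities that makes this reasoning rigorous, and Appendix D proves Theorem 3.

## 5 Graph Structure Recovery

We now recover $W$ from $\hat K$ alone. For $r\ge3$ the decoder does not use the covariance, which is not available when $d\ll\sqrt p$. Start with $S=\emptyset$ and repeat the following steps until $S$ contains every node.

1. For each $i\notin S$, use linear programming to look for a vector $v$ supported on $S\cup\{i\}$ with $v_i=1$, $\|v\|_1\le L$, and
$$|\hat K(v,e_{a_2},\dots,e_{a_r})|\le\epsilon L\quad\text{for all }a_2,\dots,a_r\in S .$$
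2. Test each vector found. For $r=2$, it passes if $\hat K(v,v)\le1+w^2/(2L^2)$. For $r\ge3$, it passes if all $2\times2$ minors of the matrix $\hat K(v,\dots,v,\cdot,\cdot)$ have magnitude at most $\tau/2$, where $\tau=\kappa^2w^{r-2}L^{-r-2}$.
3. Choose any $i$ whose vector passes. Set $\hat W_{ji}=-v_j$ for those $j\in S$ with $|v_j|>w/2$, and set the rest of column $i$ to zero. Add $i$ to $S$.

No step uses previously estimated weights, so errors do not accumulate along the causal order.

**Lemma 2.** *Assume (A1), $W\in\mathcal W_p(L,w)$ and $0<\eta\le w/3$. There is $\epsilon>0$, with $1/\epsilon$ polynomial in $L,1/w,1/\kappa,1/\eta$ for fixed $r$, such that if $\|\hat K-K\|_\infty\le\epsilon$, these steps return the support of $W$ and $\|\hat W-W\|_\infty\le\eta$.*

The proof is in Appendix B. Lemmas 1 and 2 together prove Theorem 2.

**Proof of Theorem 1.** Suppose $r<\infty$. Then $\alpha r>1$, so $d^r/(p\log p)\to\infty$. Theorem 2 gives the upper bound, after enlarging $L$ to cover the $2r$-th moment of $\mu$. Theorem 3(a) gives the lower bound.

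Suppose $r=\infty$. Then only finitely many cumulants are nonzero. The moment series of $\mu$ is therefore the exponential of a polynomial, and so is its characteristic function. By the theorem of Marcinkiewicz (1939), such a law is Gaussian. Since $\kappa_2=1$, we must also have $\alpha<1/2$. Conversely, for Gaussian $\mu$ and $\alpha<1/2$, Theorem 3 applies with every finite value of $r$. ∎

## 6 Conclusion

We have found the optimal trade-off between sensors and samples for well-conditioned linear causal models of bounded degree. It is governed by the first nonzero noise cumulant whose tensor has polynomially more entries than the graph has nodes. In the worst case, one edge costs as much as the whole graph, up to a constant. This does not conflict with the gains from preferential sensing that Sethuraman et al. (2022) observed on random graphs, but no design can guarantee more than a constant-factor gain over the whole class.

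Several questions remain. We have not determined the rate at the jumps, where $1/\alpha$ is an integer, nor the optimal dependence on $L$ and $w$. Our upper bound holds for each graph with high probability over $A$, and it would be useful to have one matrix that attains it for all graphs at once. Graphs with hubs of unbounded degree are also open.

## Appendix A: Estimation of the Cumulant Tensor

We use two standard inequalities. The first is due to Rio (2009): if $q\ge2$ and $\mathbf E[Y\mid X]=0$, then $\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2$. Suppose that $F=\sum_SF_S$, where $F_S$ is a function of independent variables indexed by $S$ and has mean zero in each of them separately. Splitting off the conditional mean in one variable after another gives
$$\|F\|_{L^q}^2\le\sum_S(q-1)^{|S|}\|F_S\|_{L^q}^2. \tag{6}$$
The second is convex concentration (Boucheron et al., 2013, Theorem 6.10). A convex 1-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/8}$.

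In Appendices A and B, $\Gamma$ denotes a quantity of the form $C_rL^{C_r}$ that may change from line to line. By (A1), $|\lambda_j|\le\Gamma$.

**Proof of Lemma 1.** Fix $(i_1,\dots,i_r)$ and put $q=(r+3)\log p$. Each probabilistic bound below fails with probability at most $e^{-q}$. Since $p^{1/r}\ge(\log p)/r$, condition (5) with $C$ large gives $m\ge\Gamma\epsilon^{-2}\log p$, and in particular $m\geq q$.

Write $A_l^TA_le_{i_l}=e_{i_l}+\xi_l$. Coordinate $i_l$ of $\xi_l$ is zero. Every other coordinate is an average of $m$ signs, and all these signs are independent. Thus $\xi_l$ is the image of a vector of independent signs under a linear map of norm $m^{-1/2}$, and $\xi_1,\dots,\xi_r$ are independent. Moreover,
$$\hat x_l=\langle e_{i_l}+\xi_l,x\rangle+\langle A_le_{i_l},\nu_l\rangle .$$
Given $A$, the noise terms of different blocks are independent of each other and of $x$. The joint cumulant of $\hat x_1,\dots,\hat x_r$ is therefore $K(e_{i_1}+\xi_1,\dots,e_{i_r}+\xi_r)$. Expand it by multilinearity, according to the set $S$ of slots that contain $\xi_l$. The term $S=\emptyset$ is the desired entry.

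*Terms with $0<|S|<r$.* Such a term is the tensor $\sum_jc_jb_j^{\otimes|S|}$ applied to $(\xi_l)_{l\in S}$, where $c_j=\lambda_j\prod_{l\notin S}B_{i_lj}$. Rows of $B$ have norm at most $L$, so $|c|\le\Gamma$. The tensor is the image of a diagonal tensor under $B^{\otimes|S|}$, so its Frobenius norm is at most $\Gamma$. Applying (6) to the underlying signs bounds the $L^q$ norm of the term by $\Gamma(q/m)^{|S|/2}$. By Markov's inequality, the term is at most $\Gamma\sqrt{\log p/m}$ in magnitude.

*The term with $|S|=r$.* It equals $\langle Bc,\xi_1\rangle$, where now $c_j=\lambda_j\prod_{l\ge2}(B^T\xi_l)_j$. With $s=2(r-1)$, Hölder's inequality gives $|c|\le\Gamma\prod_{l\ge2}\|B^T\xi_l\|_s$.

As a function of the signs, $\|B^T\xi_l\|_s$ is convex and $Lm^{-1/2}$-Lipschitz. By (6), its mean is at most $p^{1/s}L\sqrt{s/m}$. Since $\sqrt q\le C_rp^{1/s}$, convex concentration gives $\|B^T\xi_l\|_s\le\Gamma p^{1/s}m^{-1/2}$. Hence $|c|\le\Gamma\sqrt{p/m^{r-1}}$. Applying (6) and Markov's inequality to $\xi_1$ bounds the term by $\Gamma\sqrt{p\log p/m^r}$.

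By (5), the terms with $S\ne\emptyset$ total at most $\epsilon/2$.

*Sampling error.* The same concentration argument, with $B=I$ and $s=2$, gives $|\xi_l|\le\Gamma\sqrt{p/m}$. Given such an $A$, inequality (6) and assumptions (A1) and (A2) give $\|\hat x_l\|_{L^{2r}}\le\Gamma\sqrt{p/m}$. By Hölder's inequality, (4) has second moment at most $\Gamma(p/m)^r$.

Each batch contains at least $\Gamma\epsilon^{-2}(p/m)^r$ groups. By Chebyshev's inequality, its mean is within $\epsilon/2$ of the joint cumulant with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-q}$.

A union bound over all entries gives failure probability at most $(2^r+2r)p^{-3}$. This is at most $1/p$, because (5) forces $p$ to be large. ∎

## Appendix B: Correctness of the Graph Recovery Steps

**Proof of Lemma 2.** We show by induction that $S$ contains the parents of all its members. Call $i\notin S$ *ready* if its parents lie in $S$. A ready node exists because the graph is acyclic.

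If $i$ is ready, then $u_i$ is feasible in Step 1. Indeed, (3) gives $K(u_i,e_{a_2},\dots,e_{a_r})=\lambda_i\prod_lB_{a_li}=0$, since $i$ is not an ancestor of any member of $S$.

Now let $i\notin S$ be arbitrary and let $v$ be feasible. Put $c_j=\langle b_j,v\rangle$, so that $v=\sum_jc_ju_j$. Then $c_i=1$ and $|c_j|\le L^2$ for all $j$. The bound on the columns of $U$ gives
$$\|v-u_i\|_\infty\le L\max_{j\ne i}|c_j|. \tag{7}$$
For $j\in S$, the vector $u_j$ is supported on $S$, and $K(v,u_j,\dots,u_j)=\lambda_jc_j$. The constraints give $|K(v,e_{a_2},\dots,e_{a_r})|\le2\epsilon L$ for indices in $S$. Therefore
$$|c_j|\le\epsilon_1:=2\epsilon L^r/\kappa\qquad(j\in S).$$

There are two cases.

- If $i$ is ready, then $c_j=0$ outside $S\cup\{i\}$. So $|c_j|\le\epsilon_1$ for all $j\ne i$, and $\|v-u_i\|_\infty\le L\epsilon_1$.
- If $i$ is not ready, then $v-u_i$ has an entry of magnitude at least $w$, at a parent outside $S$. By (7), $|c_j|\ge w/L$ for some $j\ne i$.

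*The test for $r=2$.* Here $K(v,v)=\sum_jc_j^2$, and $\hat K(v,v)$ differs from it by at most $\epsilon L^2$. If $i$ is not ready, then $K(v,v)\ge1+w^2/L^2$. If $i$ is ready, then
$$K(v,v)-1=|B^T(v-u_i)|^2\le L^2\|v-u_i\|_1\|v-u_i\|_\infty\le2L^4\epsilon_1 .$$

*The test for $r\ge3$.* Let $H=K(v,\dots,v,\cdot,\cdot)=B\,{\rm diag}(\lambda_jc_j^{r-2})B^T$. Its entries are at most $\Gamma$, so its $2\times2$ minors differ from their estimates by at most $\Gamma\epsilon$.

If $i$ is ready and $\epsilon_1\le1$, then $H$ is within $\Gamma\epsilon_1$ of the rank-one matrix $\lambda_ib_ib_i^T$ in operator norm. All its $2\times 2$ minors are then at most $\Gamma\epsilon_1$.

If $i$ is not ready, the diagonal matrix $UHU^T$ has the minor $\lambda_i\lambda_jc_j^{r-2}$, of magnitude at least $\kappa^2(w/L)^{r-2}$. By the Cauchy–Binet formula, this minor is a linear combination of $2\times2$ minors of $H$ whose coefficients have absolute sum at most $L^4$. So some minor of $H$ has magnitude at least $\tau$.

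For an inverse-polynomial choice of $\epsilon$, a feasible vector thus passes exactly when $i$ is ready, and also $L\epsilon_1\le\eta$. Since $\eta\le w/3$, Step 3 returns exactly the parents of $i$, with weights accurate to $\eta$. This completes the induction. ∎

## Appendix C: Comparison of Densities via Cumulants

Let $\varphi$ be the probability density obtained by translating and scaling the bump $\exp(-1/(1-t^2))\mathbf 1\{|t|<1\}$. Let $V\in\mathbb R^m$ have density $\phi=\varphi^{\otimes m}$. Constants in this appendix may depend on $\varphi$, but not on $m$. The use of such a smooth component to obtain expansions in total variation follows Bally and Caramellino (2016).

**Lemma 3.** *For a tensor $D$ of order $k\ge1$, let $s_D=\langle D,\nabla^k\phi\rangle/\phi$. Then $\|s_D(V)\|_{L^q}\le C_{k,q}\|D\|_F$ for every $q\ge2$.*

**Proof.** For $a\ge1$, the function $\varphi^{(a)}/\varphi$ has mean zero and finite moments of all orders under $\varphi$. The term of $s_D$ with index $(i_1,\dots,i_k)$ is $D_{i_1\dots i_k}$ times a product of such functions, one for each distinct index.

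Group the terms by their set $S$ of distinct indices. Each group has at most $k^k$ terms and has mean zero in each variable of $S$. Its squared $L^q$ norm is at most $C_{k,q}$ times the sum of the squares of its coefficients. Now apply (6). ∎

**Lemma 4.** *Fix an integer $M\ge2$, $q\ge2$ and $C_0>0$, and let $0<\delta\le1$. Let $X_1,\dots,X_h,X_1',\dots,X_h'$ be centered vectors in $\mathbb R^m$, independent of each other and of $V$, whose norms have $k$-th moments at most $C_0\delta^k$ for $1\le k\le M+1$. Suppose that the partial sums of cumulant tensors*
$$\Delta_{k,s}=\sum_{a\le s}\big({\rm cum}_kX_a-{\rm cum}_kX_a'\big)$$
*satisfy $\|\Delta_{k,s}\|_F\le\delta^k$ for $2\le k\le M$ and all $s\le h$. Then the densities $f$ of $V+\sum X_s$ and $f'$ of $V+\sum X_s'$ satisfy $f=(1+e)f'+R$, where*
$$\int|R|\le Ch\delta^{M+1},\qquad\|e\|_{L^q(f')}\le C\sum_{k=2}^M\|\Delta_{k,h}\|_F .$$
*The constant $C$ depends only on $M,q,C_0,\varphi$.*

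**Proof.** We use Lindeberg's replacement method with a correction that changes at each step. For measurable $\psi$ with $|\psi|\le1$, let $F(x)=\mathbf E\psi(x+V)$. Then
$$\langle D,\nabla^kF(x)\rangle=(-1)^k\,\mathbf E[\psi(x+V)s_D(V)]. \tag{8}$$
By Lemma 3, $\|\nabla^kF(x)\|_F\le C_k$ for all $x$.

Let $P_s(u)=\sum_{j=0}^M\langle P_{s,j},u^{\otimes j}\rangle$ be the Taylor polynomial of degree $M$ of
$$\exp\Big(\sum_{k=2}^M\langle\Delta_{k,s},u^{\otimes k}\rangle/k!\Big).$$
Then $P_0=1$ and $P_{s,0}=1$. For $j\ge1$, the tensor $P_{s,j}$ is a bounded linear combination of tensor products of the $\Delta_{k,s}$, of total order $j$. Hence
$$\|P_{s,j}\|_F\le C\delta^j,\qquad\|P_{s,j}\|_F\le C\sum_k\|\Delta_{k,s}\|_F .$$

Define
$$\mathcal H_s=\mathbf E\,(P_s(\nabla)F)(X_1'+\dots+X_s'+X_{s+1}+\dots+X_h),$$
and let $Y_s$ be the sum in the argument without its $s$-th summand.

In $\mathcal H_s$, expand the term involving $P_{s,j}$ around $Y_s$, to order $M-j$ in $X_s'$. The remainder is at most $C\|P_{s,j}\|_F\,\mathbf E|X_s'|^{M+1-j}\le C\delta^{M+1}$. The main terms add up to $\mathbf E(G(\nabla)F)(Y_s)$, where $G$ is the truncation at degree $M$ of $P_s$ times the formal moment series of $X_s'$.

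Expanding $\mathcal H_{s-1}$ in the same way gives the truncation of $P_{s-1}$ times the moment series of $X_s$. The two truncations are equal by the definition of $\Delta_{k,s}$. So $|\mathcal H_s-\mathcal H_{s-1}|\le C\delta^{M+1}$.

Finally, $\mathcal H_0=\int\psi f$. By (8), $\mathcal H_h=\int\psi(1+e)f'$, where
$$e(y)=\mathbf E\Big[\sum_{j=1}^M(-1)^js_{P_{h,j}}(V)\ \Big|\ V+\sum_sX_s'=y\Big].$$
Taking the supremum over $\psi$ bounds $R$. Lemma 3 and Jensen's inequality bound $e$. ∎

The representation $f=(1+e)f'+R$ implies
$$\int(\sqrt f-\sqrt{f'})^2\le2\int|R|+2\|e\|_{L^2(f')}^2,\qquad\int(f-2f')_+\le\int|R|+\|e\|_{L^q(f')}^q. \tag{9}$$
For the first bound, compare both densities with $(1+e)_+f'$, which differs from $f$ by at most $|R|$, and use $|\sqrt{(1+e)_+}-1|\le|e|$. For the second, use $(e-1)_+\le|e|^q$.

**Lemma 5.** *Let $\theta,\theta'$ be independent and uniform on a finite set $\mathcal F$, and let $Y$ have density $f_\theta$ given $\theta$. Then*
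$$I(\theta;Y)\le8\,\mathbf E\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2+3\log|\mathcal F|\;\mathbf E\int(f_\theta-2f_{\theta'})_+ .$$

**Proof.** Let $\bar f=\mathbf Ef_{\theta'}$ and $t=f_\theta/\bar f\le|\mathcal F|$. Then $I(\theta;Y)=\mathbf E\int(t\log t-t+1)\bar f$.

For $t\le3$ we have $t\log t-t+1\le(t-1)^2\le8(\sqrt t-1)^2$. For $3\le t\le|\mathcal F|$ we have $t\log t-t+1\le3(t-2)\log|\mathcal F|$. This proves the bound with $\bar f$ in place of $f_{\theta'}$. Both integrands are convex in that argument, so Jensen's inequality finishes the proof. ∎

## Appendix D: Lower Bound for Preferential Sensing

We prove Theorem 3, using Ensemble I for part (a) and Ensemble II for part (b). Constants depend only on $\mu,\alpha,r$, and $p$ is large. A quantity is *negligible* if it is $O(p^{-a})$ for every fixed $a$, uniformly in $d$ and $A$.

Let $k_0$ be the largest integer strictly below $1/\alpha$. We may assume $r>k_0$, since raising $r$ to $k_0+1$ preserves the hypothesis and strengthens the conclusion. Fix $\gamma\in(0,1)$ such that
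$$\gamma<2(1-\alpha),\qquad\text{and}\qquad\gamma>\alpha k_0\ \text{ if }k_0\ge2 .$$
This is possible because $k_0\ge2$ forces $\alpha<1/2$.

Take $n=\lfloor p^\gamma\rfloor$ blocks, and in Ensemble I take $J=\lfloor p^{(1-\gamma)/2}\rfloor$. The blocks occupy $o(p)$ nodes. The ensembles do not depend on $A$. By averaging, we may therefore fix a matrix $A$, with columns $a_i$, for which the test succeeds with probability at least $2/3$ over the ensemble.

### D.1 Nodes Favored by the Sensing Matrix

We use Lemma 1 of Cohen et al. (2015). For any vectors $a_i\in\mathbb R^d$ and any $\beta>0$, it gives weights $\omega_i\in[0,1]$, at most $d/\beta$ of them different from 1, such that
$$\omega_i^2a_i^TQ^+a_i\le\beta\quad\text{for all }i,\qquad Q=\sum_i\omega_i^2a_ia_i^T .$$
Apply it to $a_3,\dots,a_p$ with $\beta=10^4d/(p-2)$. Call node $i$ *light* if $\omega_i=1$. At most a fraction $10^{-4}$ of these nodes are not light. For a light node, $a_i=Q^{1/2}\tilde a_i$ with $\tilde a_i=(Q^+)^{1/2}a_i$ and $|\tilde a_i|^2\le\beta$.

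Call label $j$ of a block light if $g,g',\rho_j,\rho_j'$ are light (Ensemble I), or if $g,g'$ are light (Ensemble II). Let $\Theta_t$ be the set of light labels of block $t$ if $\theta_t$ is light, and let $\Theta_t=\{\theta_t\}$ otherwise. Let $\mathcal C$ consist of the placement of the blocks and all the sets $\Theta_t$.

Given $\mathcal C$, the labels are independent and uniform on the sets $\Theta_t$. Each $\theta_t$ fails to be light with probability at most $0.0004$. Writing $h_2$ for binary entropy, we get
$$I(\theta;\mathcal C)\le n\big(h_2(0.0004)+0.0004\log J\big)\le0.01\,n\log J. \tag{10}$$

### D.2 A More Informative Experiment

In each block with $|\Theta_t|\ge2$, call the following noise variables *active*: $z_g$ and all $z_{\rho_j'}$ with $j\in\Theta_t$ in Ensemble I, and $\zeta$ in Ensemble II. Their columns in $B$ have four properties.

- Each is a sum of at most two basis vectors at light nodes.
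- They do not depend on $t^*$ or $\sigma$.
- Changing one label changes at most three of them, all in that block.
- Given $(\mathcal C,t^*,\sigma)$, no other column depends on $\theta$.

List the active variables block by block as $\zeta_1,\zeta_2,\dots$. There are at most $p$ of them. Their contribution to $y$ is $Q^{1/2}S_\theta$, where
$$S_\theta=\sum_s\zeta_sv_s(\theta),\qquad v_s(\theta)\in\mathbb R^d,\qquad|v_s(\theta)|\le2\sqrt\beta .$$

By admissibility, $\mu=\epsilon_0\varphi+(1-\epsilon_0)\mu'$ for a bump density $\varphi$, a law $\mu'$ and some $\epsilon_0\in(0,1)$. In each sample, let $Z$ be the set of spare nodes whose noise is drawn from $\varphi$, and let $A_Z$ be the corresponding submatrix. Call $Z$ *good* if $A_ZA_Z^T\succeq(\epsilon_0/8)Q$.

The probability that $Z$ is not good is negligible. To see this, note that $|Z|\ge\epsilon_0p/4$ except with exponentially small probability. Given its size, and averaged over the placement, $Z$ is a uniform subset of $\{3,\dots,p\}$.

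We now use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). Suppose that positive semidefinite matrices of norm at most $\beta$ sum to the identity in dimension at most $d$. Then the sum of a uniformly chosen fraction $\vartheta$ of them dominates $(\vartheta/2)I$, except with probability at most $de^{-\vartheta/(8\beta)}$. Apply this on the range of $Q$ to the matrices $\omega_i^2(Q^+)^{1/2}a_ia_i^T(Q^+)^{1/2}$. The claim follows because $\beta\le Cp^{\alpha-1}$.

For good $Z$, the matrix $\Lambda=A_Z^+Q^{1/2}$ satisfies $A_Z\Lambda=Q^{1/2}$ and $\|\Lambda\|_{\rm op}^2\le8/\epsilon_0$. Define a new observation
$$\tilde y=\begin{cases}(Z,\ z_Z+\Lambda S_\theta)&\text{if }Z\text{ is good},\\(Z,\ \theta)&\text{otherwise.}\end{cases}$$
Given $(\mathcal C,\tilde y,t^*,\sigma)$, one can simulate $y$. If $Z$ is good, apply $A_Z$ to the second component and add the contributions of all remaining noise variables, whose laws and columns are known. Otherwise the whole model is known.

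Let $O$ consist of $\mathcal C$ and $N$ samples of $\tilde y$. Then $(t^*,\sigma)$ is independent of $(\theta,O)$, and the test is a randomized function of $(O,t^*,\sigma)$. In Ensemble I this includes tests that use the causal order, since the placement determines that order.

### D.3 Upper Bound on the Information

The $k$-th cumulant tensor of $S_\theta$ is $\Phi_k(\theta)=\kappa_k\sum_sv_s(\theta)^{\otimes k}$. Let $T$ list the entries of $\Phi_2,\dots,\Phi_{k_0}$, rounded down to multiples of $p^{-r-k_0}$. If $k_0=1$, the list is empty. Otherwise its entries are $O(p)$, so its entropy is at most $Cd^{k_0}\log p=o(n)$. The samples are conditionally i.i.d. given $(\theta,\mathcal C)$, so (10) gives
$$I(\theta;O)\le0.01\,n\log J+o(n)+N\,I(\theta;\tilde y\mid\mathcal C,T). \tag{11}$$
We claim that
$$I(\theta;\tilde y\mid\mathcal C,T)\le Cn\beta^r. \tag{12}$$

Given $\mathcal C$, the set $Z$ is independent of $\theta$, so we may condition on it. The entropy of $\theta$ is at most $n\log J\le p^2$, so sets $Z$ that are not good make a negligible contribution.

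Fix $\mathcal C$ and a good $Z$, and let $f_\theta$ be the density of $z_Z+\Lambda S_\theta$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $T$. Without conditioning on $T$, each of $\theta$ and $\theta'$ has independent coordinates. Put
$$\delta=(\sqrt n\,\beta)^{1/2}\log p .$$
Since $\gamma<2(1-\alpha)$, we have $\delta\le p^{-c}$ for some $c>0$. Fix $M\ge r$ with $c(M+1)\ge r+4$.

*Differences of cumulants.* The centered contributions of the blocks to $\Phi_k(\theta)$ are independent, and each has Frobenius norm at most $C\beta^{k/2}$, because a label change affects at most three vectors. The same holds for $\theta'$. Hence
$$\mathbf E\|\Phi_k(\theta)-\Phi_k(\theta')\|_F^2\le Cn\beta^k\qquad(2\le k\le M).$$
For $k\le k_0$, the two tensors have the same rounding, so their squared distance is at most $p^{-2r}\le\beta^r$. For $k_0<k<r$, both vanish, since $\kappa_k=0$. Therefore
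$$\sum_{k=2}^M\mathbf E\|\Phi_k(\theta)-\Phi_k(\theta')\|_F^2\le Cn\beta^r. \tag{13}$$

*Partial sums.* The norm of a partial sum of centered block contributions has mean at most $C\sqrt n\beta^{k/2}$. Changing one label changes it by at most $C\beta^{k/2}$. By McDiarmid's inequality, outside an event of negligible probability, all these norms are at most $C\sqrt n\beta^{k/2}\log p$, for both $\theta$ and $\theta'$ and for all $k\le M$. Stopping inside a block adds at most $C\beta^{k/2}$ to the difference between the partial sums for $\theta$ and $\theta'$.

For $k\ge2$ we have $\delta^k\ge\sqrt n\beta^{k/2}\log^2p$. Outside the negligible event, Lemma 4 therefore applies with
$$V=z_Z,\qquad X_s=\zeta_s\Lambda v_s(\theta),\qquad X_s'=\zeta_s'\Lambda v_s(\theta'),\qquad q=M+1,$$
where the $\zeta'_s$ are independent copies of the $\zeta_s$. It gives $\int|R|\le Cp^{-r-3}$ and
$$\|e\|_{L^q(f_{\theta'})}\le C\sum_{k=2}^M\|\Phi_k(\theta)-\Phi_k(\theta')\|_F,\qquad\|e\|_{L^q(f_{\theta'})}\le C\delta^2 .$$
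On the negligible event, both integrals on the left of (9) are at most 2. By (9) and (13),
$$\mathbf E\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le Cn\beta^r+Cp^{-r-3},\qquad\mathbf E\int(f_\theta-2f_{\theta'})_+\le Cp^{-r-3}.$$

Given $T$, the label vector is uniform on a set $\mathcal F$ with $\log|\mathcal F|\le p^2$. Apply Lemma 5 on each such set and average. Since $\beta\ge1/p$, this proves (12).

### D.4 Lower Bound on the Information

**Ensemble I.** Let $\pi_t$ be the posterior distribution of $\theta_t$ given $O$. The test predicts $\sigma_{\theta_{t^*}}$ with probability at least $2/3$. Given $(O,t^*,\sigma)$, the best possible success probability is $\frac12+\frac12\big|\sum_j\pi_{t^*}(j)(-1)^{\sigma_j}\big|$. The bits are fair and independent of $(O,t^*)$, so
$$\frac19\le\mathbf E\Big|\sum_j\pi_{t^*}(j)(-1)^{\sigma_j}\Big|^2=\mathbf E\sum_j\pi_{t^*}(j)^2\le\frac1n\sum_t\mathbf E\max_j\pi_t(j).$$
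Thus, on average over $t$, the label $\theta_t$ can be guessed from $O$ with probability at least $1/9$. Applying Fano's inequality to each label gives
$$I(\theta;O)\ge\tfrac19\,n\log J-n\log2 .$$
Together with (11) and (12), this yields $CN\beta^r\ge(0.1-o(1))\log J$. Since $\beta\asymp d/p$ and $\log J\asymp\log p$, part (a) follows.

**Ensemble II.** The test predicts $\theta_{t^*}$ with probability at least $2/3$. Fano's inequality and the concavity of $h_2$ give
$$I(\theta;O)\ge n\big(\log2-h_2(1/3)\big)\ge0.05\,n .$$
Together with (11) and (12), this yields $CN\beta^r\ge0.04-o(1)$, which is part (b). ∎
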